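# A parabolic area distortion theorem for volatility estimation under box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strongly call prices and local volatilities control each other when the volatility is merely measurable and lies between two bounds with ratio $K=\sigma_{\max}/\sigma_{\min}$. The setting is Dupire's equation $u_t=qu_{xx}$ with zero interest rate, on a bounded strike interval, with a convex initial value and constant boundary values. The main result is a parabolic counterpart of Astala's area distortion theorem. It compares the measures $u_tu_{xx}\,dx\,dt$ generated by two measurable coefficients whose quotient lies in $[1/K,K]$. As a consequence, the map from $q$ (in a weighted $L^2$ norm) to the whole price surface (in $H^{2,1}$) and its inverse are both Hölder continuous with exponent $1/K$. For time-independent bounds, the same method gives well-posedness in $W^{2,1}_p$ for $2K/(K+1)<p<2K/(K-1)$, and the Aleksandrov–Krylov maximum principle for $p>\max\{3/2,\,2K/(K+1)\}$. For smooth bounds, all these exponents and the constants in the distortion theorem are optimal.

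*Mathematics Subject Classification.* 35K10, 35B45, 35R05, 35R30, 91G20.

*Key words and phrases.* Dupire equation, measurable coefficients, area distortion, Hölder stability, Sobolev estimates, laminates.

## 1. Introduction

In a local volatility model with zero interest rate, the price of an asset follows
$$dS(t)=\sigma(t,S(t))\,S(t)\,dW(t),\qquad S(0)=S_0. \tag{1.1}$$
The price $u(t,x)$ of a European call with maturity $t$ and strike $x$ then solves Dupire's equation [9]
$$u_t=q\,u_{xx},\qquad u(0,x)=(S_0-x)_+,\qquad q=\tfrac12\sigma^2x^2. \tag{1.2}$$
Conversely, the coefficient is recovered from the prices by Dupire's formula $q=u_t/u_{xx}$. Both directions depend on the state price density $u_{xx}$. Where it is large, prices react strongly to the volatility. Where it is small, they carry little information about it.

Calibration methods usually confine the coefficient to a box $q_{\min}\le q\le q_{\max}$. Düring, Jüngel and Volkwein [10] enforce such bounds inside a sequential quadratic programming method. Their analysis takes $q\in H^{2,1}$ with an additional bound in $L^\infty(0,T;H^2)$. Their computations do not enforce that bound and penalize only the $L^2(0,T;H^1)$ norm, which gives no modulus of continuity. This raises the question of what the box alone implies about the relation between volatilities and prices.

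For measurable $q$, the law of $S(t)$ at a fixed time can be singular [13]. In space-time, the density satisfies reverse Hölder inequalities with unspecified exponents [12]. Integration by parts gives a $W^{2,1}_2$ estimate, and perturbation extends it to exponents near $2$. Crépey [7] bases his analysis of Tikhonov regularization on such estimates; see also [11] for convergence rates under source conditions. Krylov [17] showed that the $W^{2,1}_p$ theory can fail for $p<3/2$ and for $p>3$.

Closest to our subject is the recent preprint of Dong and Li [8]. It treats Sobolev estimates and the Aleksandrov maximum principle for the same equation, and shows that the Sobolev estimate fails at a pair of dual exponents. We have seen only excerpts of it, and we claim no novelty for counterexamples to these two estimates or for the duality between the exponents.

For elliptic equations in the plane the exact exponents are known [3, 4]. They follow from Astala's area distortion theorem for quasiconformal maps [1], whose proof uses holomorphic motions. We know of no earlier parabolic version of that theorem, and of no earlier proof of the parabolic estimates on the full ranges given below.

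Our goal is to prove such a version. We truncate (1.2) to a bounded strike interval, with constant boundary values. Each coefficient $q$ defines a probability measure $\mu_q$ on the set of maturities and strikes, proportional to $u_tu_{xx}\,dx\,dt$. We show that any two measurable coefficients, bounded between positive constants and with $1/K\le q/\bar q\le K$, satisfy
$$\mu_q(B)\le\frac K{K+1}\Big((K+1)\,\mu_{\bar q}(B)\Big)^{1/K}\qquad\text{for all Borel sets }B. \tag{1.3}$$
The inequality also holds for the untruncated model (1.1).

The box $\sigma_{\min}\le\sigma\le\sigma_{\max}$ corresponds to $\bar q=\frac12\sigma_{\min}\sigma_{\max}x^2$ and $K=\sigma_{\max}/\sigma_{\min}$. For this box, on a compact interval of positive strikes and with a finite time horizon, we obtain the following.

- The volatility, in a fixed weighted $L^2$ norm, and the price surface, in $H^{2,1}$, depend on each other Hölder continuously. The best exponent in both directions is $\sigma_{\min}/\sigma_{\max}$.
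- The $W^{2,1}_p$ estimate holds for all coefficients in the box if and only if
$$\frac{2\sigma_{\max}}{\sigma_{\max}+\sigma_{\min}}<p<\frac{2\sigma_{\max}}{\sigma_{\max}-\sigma_{\min}}.$$
- The state price density lies in $L^p$ for all coefficients in the box if and only if $p<\min\{3,\,2\sigma_{\max}/(\sigma_{\max}-\sigma_{\min})\}$. By duality, this gives the exact range in the Aleksandrov–Krylov maximum principle.

The inverse estimate uses the prices of all maturities in a strong norm. It does not address the single-maturity data used in [10].

The proof of (1.3) uses no complex analysis. We apply the covering argument of Krylov [15] and Tso [20] to $\lambda U-u$, where $U$ and $u$ are the two price surfaces, and integrate over $\lambda$. The resulting integrand is a parabolic form of Šverák's truncated determinant [19]. Superposing such integrands to produce Burkholder's function [6] follows an idea of Baernstein and Montgomery-Smith [5]. The extremal examples adapt the staircase laminates of Faraco [14]; see also [2].

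Section 2 proves the distortion inequality and the stability estimates. Section 3 contains the $L^p$ theory. Section 4 shows that the results are optimal.

## 2. The distortion inequality

In this section we introduce the state equation and the measures $\mu_q$. We then compare the measures of two coefficients and deduce stability estimates.

**2.1. Formulation of the problem.** Let $\Omega=(x_-,x_+)$ be a bounded interval. Set $Q_T=(0,T)\times\Omega$ for $0<T\le\infty$, and $Q=Q_\infty$. A *coefficient* is a measurable function on $Q$ that lies between two positive constants. We write $L_qw=w_t-qw_{xx}$ and $a_\pm=\max\{\pm a,0\}$.

For $1<p<\infty$, let $W_p(T)$ be the space of all $w\in L^p(Q_T)$ with $w_t,w_{xx}\in L^p(Q_T)$ and $w(\cdot,x_\pm)=0$. Its norm
$$\|w\|_{W_p(T)}=\|w_t\|_{L^p(Q_T)}+\|w_{xx}\|_{L^p(Q_T)}$$
is equivalent to that of $W^{2,1}_p(Q_T)$, which is $H^{2,1}(Q_T)$ for $p=2$.

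We use the following standard facts. Finite sine sums in $x$ with coefficients in $C_c^\infty([0,\infty))$ are dense in $W_p(T)$. Those with coefficients in $C_c^\infty((0,\infty))$ are dense in the subspace defined by $w(0)=0$. The trace $w\mapsto w(t)$ is bounded from $W_2(T)$ to $H^1_0(\Omega)$. By density, all $v,w\in W_2(T)$ satisfy
$$\int_{Q_T}(v_tw_{xx}+v_{xx}w_t)\,dx\,dt=\int_\Omega v_x(0)w_x(0)\,dx-\int_\Omega v_x(T)w_x(T)\,dx, \tag{2.1}$$
where the last term is absent for $T=\infty$. Likewise, the left side vanishes if $T<\infty$, $v\in W_p(T)$, $w\in W_{p'}(T)$ and $v(0)=w(T)=0$. Here $p'=p/(p-1)$.

Fix a convex function $u_0\in H_0^1(\Omega)$ with $u_0\neq0$, and put $A=\frac12\int_\Omega (u_0')^2dx$. The state equation is
$$u\in W_2(\infty),\qquad L_qu=0,\qquad u(0)=u_0. \tag{2.2}$$
The truncation of (1.2) with constant boundary values takes this form after an affine function of $x$ is subtracted. In that case $u_0''=\delta_{S_0}$.

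Throughout the paper we fix a reference coefficient $\bar q$ and a number $K>1$. We set
$$\mathcal Q_{\rm ad}=\{q:\ \bar q/K\le q\le K\bar q\},\qquad p_+=\frac{2K}{K-1},\qquad p_-=p_+'=\frac{2K}{K+1}.$$

Our estimates come from the continuous function
$$F(a,b)=ab-a_+b_+ .$$
It vanishes for $a,b\ge0$, it satisfies $F(a,b)\le ab$, and $F(\alpha a,\beta b)=\alpha\beta F(a,b)$ for $\alpha,\beta\ge0$. For real $X,Y,\lambda$ we have
$$F(\lambda-X,\lambda-Y)=(M-\lambda)_+(m-\lambda),\qquad M=\max\{X,Y\},\quad m=\min\{X,Y\}. \tag{2.3}$$

**2.2. Existence of convex solutions.** The first lemma is the covering argument of [15, 20], with the covered area computed exactly.

**Lemma 2.1.** *If $w\in W_2(\infty)$ and $w(0)$ is convex, then $\int_QF(w_t,w_{xx})\,dx\,dt\le0$.*

*Proof.* Write $\varphi=w(0)$ and $\varphi^*(\xi)=\max_{x\in\bar\Omega}(\xi x-\varphi(x))$. We first show, without using convexity, that
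$$\int_Q(w_t)_+(w_{xx})_+\,dx\,dt\ \ge\ \int_{\mathbb R}\big(\varphi^*(\xi)-\max\{\xi x_-,\xi x_+\}\big)\,d\xi. \tag{2.4}$$
The left side is continuous on $W_2(\infty)$. The integrand on the right is nonnegative and, for each $\xi$, continuous under uniform convergence of $\varphi$. By density and Fatou's lemma we may therefore assume that $w$ is smooth and vanishes for large $t$.

Take $(\xi,b)$ with $-\varphi^*(\xi)<b<-\max\{\xi x_-,\xi x_+\}$. The continuous function
$$t\mapsto\min_{x\in\bar\Omega}\big(w(t,x)-\xi x-b\big)$$
is negative at $t=0$ and positive for large $t$. Let $t^*$ be its largest zero, and let $x^*$ be a corresponding minimizer. Then $x^*\in\Omega$, because $w-\xi x-b>0$ at $x_\pm$. At $(t^*,x^*)$ we have
$$w_x=\xi,\qquad w-xw_x=b,\qquad w_{xx}\ge0,\qquad w_t\ge0.$$
Hence every such pair $(\xi,b)$ lies in the image of $\{w_t\ge0,\ w_{xx}\ge0\}$ under the map $(t,x)\mapsto(w_x,\,w-xw_x)$. The Jacobian determinant of this map is $-w_tw_{xx}$, so the area formula gives (2.4).

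Now let $\varphi$ be convex. Since $\varphi'$ is nondecreasing, for $\xi>0$ we have
$$\varphi^*(\xi)-\xi x_+=\max_x\int_x^{x_+}(\varphi'-\xi)\,dy=\int_\Omega(\varphi'-\xi)_+\,dy.$$
Similarly, $\varphi^*(\xi)-\xi x_-=\int_\Omega(\xi-\varphi')_+dy$ for $\xi<0$. The right side of (2.4) therefore equals $\frac12\int_\Omega(\varphi')^2dx$. By (2.1), this is $\int_Qw_tw_{xx}\,dx\,dt$. $\square$

**Proposition 2.2.** *Let $q$ be a coefficient, $0<T\le\infty$, $f\in L^2(Q_T)$ and $w_0\in H^1_0(\Omega)$. There is a unique $w\in W_2(T)$ with $L_qw=f$ and $w(0)=w_0$. It satisfies*
$$\|w\|_{W_2(T)}\le C\big(\|f\|_{L^2(Q_T)}+\|w_0'\|_{L^2(\Omega)}\big), \tag{2.5}$$
*where $C$ depends only on the bounds of $q$. The solution $u$ of (2.2) satisfies $u_{xx}\ge0$ a.e. and $\int_Qu_tu_{xx}\,dx\,dt=A$.*

*Proof.* Multiplying the equation by $w_{xx}$ and using (2.1), we find
$$\int_{Q_T}qw_{xx}^2\,dx\,dt\le\tfrac12\|w_0'\|_{L^2(\Omega)}^2-\int_{Q_T}fw_{xx}\,dx\,dt.$$
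This gives (2.5) and uniqueness. Existence follows by the method of continuity, starting from the heat equation.

For the solution of (2.2) we have $F(u_t,u_{xx})=q\,(u_{xx})_-^2$. Lemma 2.1 thus yields $u_{xx}\ge0$. The last assertion is (2.1). $\square$

**Definition 2.3.** *We denote the solution of (2.2) by $u[q]$. For $u=u[q]$ we define a probability measure on $Q$ by*
$$d\mu_q=A^{-1}u_tu_{xx}\,dx\,dt=A^{-1}q\,u_{xx}^2\,dx\,dt.$$
*We abbreviate $U=u[\bar q]$ and $\bar\mu=\mu_{\bar q}$.*

Up to sign, $u_tu_{xx}$ is the Jacobian of the map $(u_x,\,u-xu_x)$. Thus $\mu_q$ plays the role that the area of the image plays for a quasiconformal map.

**Lemma 2.4.** *Let $q$ be a coefficient and $u=u[q]$. For every $\lambda>0$,*
$$\int_QF(\lambda U_t-u_t,\ \lambda U_{xx}-u_{xx})\,dx\,dt\le A\,(1-\lambda)_+^2. \tag{2.6}$$
*Moreover, $U_{xx}>0$ a.e. in $Q$.*

*Proof.* The function $w=\lambda U-u$ has the initial value $(\lambda-1)u_0$. For $\lambda\ge1$ this is convex, and Lemma 2.1 applies. For $\lambda<1$ we use $F(a,b)\le ab$ and (2.1).

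For the second claim take $q=1$. Then $u_{xx}$ is a nonnegative solution of the heat equation. It is positive in $Q$ by the strong maximum principle, since $u_0\ne0$. By (2.3), the integrand in (2.6) is bounded in modulus by $\bar q\max\{u_t/\bar q,\,u_{xx}\}^2\in L^1(Q)$. As $\lambda\to\infty$, it tends to $0$ where $U_{xx}>0$, and it equals $u_{xx}^2>0$ where $U_{xx}=0$. By dominated convergence, the latter set is null. $\square$

Since $\bar q$ is arbitrary, $u[q]_{xx}>0$ a.e. for every coefficient $q$.

We call $\bar q$ *smooth* if $\bar q\in C^\infty(Q)$. In that case $U\in C^\infty(Q)$, and $\rho=U_{xx}$ solves $\rho_t=(\bar q\rho)_{xx}$. The strong maximum principle then gives $U_{xx}>0$ and $U_t>0$ everywhere in $Q$.

**2.3. Comparison of two coefficients.** We now prove the main result. Neither coefficient needs any regularity.

**Theorem 2.5.** *For every $q\in\mathcal Q_{\rm ad}$ and every Borel set $B\subset Q$,*
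$$\frac1{K+1}\Big(\frac{K+1}K\,\bar\mu(B)\Big)^K\ \le\ \mu_q(B)\ \le\ \frac K{K+1}\Big((K+1)\,\bar\mu(B)\Big)^{1/K}. \tag{2.7}$$

*Proof.* The lower bound is the upper bound with $q$ and $\bar q$ exchanged, so we prove the upper bound. Write $p=p_+$, and note that
$$\frac{p-2}{p}=\frac1K,\qquad \frac{p-2}{p-1}=\frac2{K+1},\qquad \frac{p-2}2=\frac1{K-1}.$$
Let $u=u[q]$, $X=u_t/U_t$ and $Y=u_{xx}/U_{xx}$. Define $M$ and $m$ as in (2.3), and put $J=Mm$. Then $d\mu_q=J\,d\bar\mu$. Since $X/Y=q/\bar q$, we have $0<m\le M\le Km$ a.e. Inequality (2.6) becomes
$$\int_Q(M-\lambda)_+(m-\lambda)\,d\bar\mu\le(1-\lambda)_+^2\qquad\text{for all }\lambda>0. \tag{2.8}$$

We claim that, pointwise and for every $\Lambda>0$,
$$(p-2)\int_0^\Lambda\lambda^{p-3}(M-\lambda)_+(m-\lambda)\,d\lambda\ \ge\ \Lambda^{p-2}\Big(\sqrt J-\frac\Lambda{\sqrt K}\Big)_+^2. \tag{2.9}$$
For $\Lambda\le M$, the left side equals
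$$\Lambda^{p-2}\Big(J-\frac{2\Lambda}{K+1}(M+m)+\frac{\Lambda^2}K\Big).$$
From $1\le M/m\le K$ we get $M+m\le(K+1)\sqrt{J/K}$, and (2.9) follows in this case.

For $\Lambda\ge M$, the left side of (2.9) is constant in $\Lambda$. The derivative of $\Lambda^{1/(K-1)}(\sqrt J-\Lambda/\sqrt K)$ has the sign of $\sqrt J-\sqrt K\Lambda$, which is negative because $\sqrt J\le M$. The right side is therefore nonincreasing for $\Lambda\ge M$. This proves (2.9).

Multiply (2.8) by $(p-2)\lambda^{p-3}$ and integrate over $(0,\Lambda)$. Fubini's theorem applies, since $p>2$ and the integrand in (2.8) is bounded in modulus by $M^2\le KJ$. We also have
$$(p-2)\int_0^1\lambda^{p-3}(1-\lambda)^2d\lambda=\frac2{p(p-1)}=\frac{(K-1)^2}{K(K+1)}.$$
Together with (2.9), this yields
$$\int_Q\Big(\sqrt J-\frac\Lambda{\sqrt K}\Big)_+^2d\bar\mu\le\frac{(K-1)^2}{K(K+1)}\,\Lambda^{-2/(K-1)}.$$

Put $\tau=(K+1)\bar\mu(B)$. We may assume $\tau>0$. The triangle inequality in $L^2(B,\bar\mu)$ gives
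$$\sqrt{K(K+1)\,\mu_q(B)}\le\Lambda\sqrt\tau+(K-1)\Lambda^{-1/(K-1)}.$$
For $\Lambda=\tau^{-(K-1)/(2K)}$, the right side equals $K\tau^{1/(2K)}$. Squaring gives the assertion. $\square$

The constants in (2.7) do not depend on $\Omega$, so the truncation can be removed.

**Corollary 2.6.** *Let $\sigma,\bar\sigma$ be Borel functions on $(0,\infty)^2$, bounded between positive constants, with $1/K\le\sigma^2/\bar\sigma^2\le K$. Let $S$ be a weak solution of (1.1) with $S_0>0$. Then $S(t)$ has a density $\rho(t,\cdot)$ for a.e. $t$, and $S_0^{-1}\sigma^2x^2\rho^2\,dx\,dt$ is a probability measure on $(0,\infty)^2$. This measure and its counterpart for $\bar\sigma$, with the same $S_0$, satisfy (2.7).*

*Proof.* For large $n$, let $u^n$ solve (2.2) on $\Omega_n=(1/n,n)$ with $q=\frac12\sigma^2x^2$ and $u_0''=\delta_{S_0}$. The corresponding constants satisfy $A_n=-\frac12u_0(S_0)\to S_0/2$. Let $\tau_n$ be the exit time of $S$ from $\Omega_n$.

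For $T<\infty$ and bounded $f$, let $w\in W_2(T)$ solve $w_t+qw_{xx}=-f$ with $w(T)=0$. Itô's formula holds for such functions in one space dimension [16, Section 2.10]. Combined with (2.1), it gives
$$\mathbb E\int_0^{T\wedge\tau_n}f(t,S(t))\,dt=w(0,S_0)=\int_0^T\!\!\int_{\Omega_n}f\,u^n_{xx}\,dx\,dt.$$
Since $\tau_n\uparrow\infty$, the functions $u^n_{xx}$, extended by zero, increase a.e. to a density $\rho$ of $S$. The same holds for $\bar\sigma$. All assertions follow by monotone convergence. $\square$

**2.4. Stability analysis.** We measure coefficients in an $L^2$ norm weighted by the state price density of the reference model:
$$d(q_1,q_2)=\|(q_1-q_2)\,U_{xx}\|_{L^2(Q_T)}.$$
The weight is the same for all $q_1,q_2$. For smooth $\bar q$, it lies between positive constants on each compact subset of $Q$.

**Theorem 2.7.** *Let $0<T\le\infty$. There is a constant $C$, depending only on $K$, $A$ and the bounds of $\bar q$, such that all $q_1,q_2\in\mathcal Q_{\rm ad}$ satisfy*
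$$C^{-1}d(q_1,q_2)^K\le\|u[q_1]-u[q_2]\|_{W_2(T)}\le C\,d(q_1,q_2)^{1/K}. \tag{2.10}$$

*Proof.* Choose $c>0$, depending only on $K$ and $\sup\bar q$, so that $h=c\,(q_1-q_2)^2\,1_{Q_T}\le1$. Then $d(q_1,q_2)^2$ is comparable to $\int h\,d\bar\mu$.

The difference $w=u[q_1]-u[q_2]$ satisfies $w(0)=0$ and $L_{q_2}w=(q_1-q_2)\,u[q_1]_{xx}$. By (2.5) and the boundedness of $L_{q_2}$, the number $\|w\|^2_{W_2(T)}$ is comparable to $\int h\,d\mu_{q_1}$.

Theorem 2.5 and Jensen's inequality give
$$\int h\,d\mu_{q_1}=\int_0^1\mu_{q_1}\{h>s\}\,ds\le C\int_0^1\bar\mu\{h>s\}^{1/K}ds\le C\Big(\int h\,d\bar\mu\Big)^{1/K}.$$
The same estimate holds with the two measures exchanged. These are the two inequalities in (2.10). $\square$

The next result quantifies how far the denominator in Dupire's formula can blow up or degenerate.

**Corollary 2.8.** *Let $\bar q$ be smooth and let $Z\subset Q$ be compact. There is a constant $C$ such that, for all $q\in\mathcal Q_{\rm ad}$ and $y>0$, the solution $u=u[q]$ satisfies*
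$$|Z\cap\{u_{xx}>y\}|\le Cy^{-2K/(K-1)},\qquad |Z\cap\{u_{xx}<y\}|\le Cy^{2/(K-1)}.$$

*Proof.* On $Z$, the measure $\bar\mu$ is comparable to Lebesgue measure. Hence (2.7) gives
$$C^{-1}|B|^K\le\int_Bu_{xx}^2\,dx\,dt\le C|B|^{1/K}\qquad\text{for }B\subset Z.$$
Apply the right inequality to the first set and the left inequality to the second. $\square$

## 3. The $L^p$ theory

In this section we treat the inhomogeneous equation. We assume that $T<\infty$ and that $\bar q=g(x)$ does not depend on time. The function $g$ is only required to be measurable and bounded between positive constants. Section 3.1 proves the Sobolev estimate, and Section 3.2 the maximum principle.

**3.1. Sobolev estimates.** We begin on the whole line.

**Proposition 3.1.** *Let $g$ be measurable on $\mathbb R$ and bounded between positive constants. Let $q$ be measurable with $g/K\le q\le Kg$ on $(0,\infty)\times\mathbb R$, and let $2<p<p_+$. Then*
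$$\|w_t\|_{L^p}+\|w_{xx}\|_{L^p}\le C\|L_qw\|_{L^p}\qquad\text{for all }w\in C_c^\infty((0,\infty)\times\mathbb R),$$
*where $C$ depends only on $K$, $p$ and the bounds of $g$.*

*Proof.* Let $\Gamma''=1/g$ with $\Gamma(0)=\Gamma'(0)=0$. On the bounded interval $\Omega_\varepsilon=\{\Gamma<1/\varepsilon\}$, put
$$V^\varepsilon(t,x)=e^{-\varepsilon t}\big(\Gamma(x)-1/\varepsilon\big).$$
Then $V^\varepsilon_t=e^{-\varepsilon t}(1-\varepsilon\Gamma)\ge0$ and $V^\varepsilon_{xx}=e^{-\varepsilon t}/g\ge0$.

For $\lambda>0$ and small $\varepsilon$, Lemma 2.1 applies to $\lambda V^\varepsilon-w$ on $\Omega_\varepsilon$. The integrand vanishes outside the support of $w$, so we may let $\varepsilon\to0$. With $X=w_t$, $Y=gw_{xx}$ and $M,m$ as in (2.3), we obtain
$$\int(M-\lambda)_+(m-\lambda)\,\frac{dx\,dt}g\le0.$$
We multiply by $p(p-1)(p-2)\lambda^{p-3}$ and integrate over $\lambda>0$. This gives
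$$\int M_+^{p-1}\big(pm-(p-2)M\big)\,\frac{dx\,dt}g\le0. \tag{3.1}$$

Let $f=L_qw=X-(q/g)Y$. Considering the cases $M=X$ and $M=Y$, we see that $m\ge M/K-K|f|$ wherever $M>0$. Hence (3.1) implies
$$2\Big(1-\frac p{p_+}\Big)\int M_+^p\,\frac{dx\,dt}g\le pK\int M_+^{p-1}|f|\,\frac{dx\,dt}g.$$
Hölder's inequality now bounds $(w_t)_+$ and $(w_{xx})_+$ in $L^p$. The same argument for $-w$ bounds the negative parts. $\square$

For a function $v$ on $Q_T$ we write $\check v(t,x)=v(T-t,x)$. If $q\in\mathcal Q_{\rm ad}$, then $\check q$, extended by $g$ for $t>T$, also lies in $\mathcal Q_{\rm ad}$. By (2.1),
$$\int_{Q_T}(L_qw)\,\check v_{xx}\,dx\,dt=\int_{Q_T}\check w_{xx}\,(L_{\check q}v)\,dx\,dt \tag{3.2}$$
for $w\in W_p(T)$ and $v\in W_{p'}(T)$ with $w(0)=v(0)=0$.

**Theorem 3.2.** *Let $\bar q=g(x)$, $T<\infty$ and $p_-<p<p_+$. For every $q\in\mathcal Q_{\rm ad}$ and $f\in L^p(Q_T)$ there is a unique $w\in W_p(T)$ with $L_qw=f$ and $w(0)=0$. It satisfies*
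$$\|w\|_{W_p(T)}\le C\|L_qw\|_{L^p(Q_T)}, \tag{3.3}$$
*where $C$ depends only on $K$, $p$ and the bounds of $g$.*

*Proof.* The case $p=2$ is Proposition 2.2.

Let $p>2$, and let $w$ be a finite sine sum with coefficients in $C_c^\infty((0,\infty))$. Extend $w$ to $x\in\mathbb R$ by odd reflections, and extend $q$ and $g$ by even reflections. Choose cutoff functions $\eta_n(x)$ that equal $1$ on $[-n,n]$, vanish outside $[-n-1,n+1]$, and are uniformly bounded in $C^2$. Apply Proposition 3.1 to $\eta_nw$, divide by $n^{1/p}$, and let $n\to\infty$. This gives (3.3) with $T=\infty$ for $w$. By density, it holds for all $w\in W_p(\infty)$ with $w(0)=0$.

The same estimate holds uniformly for the powers $q^\theta$, $0\le\theta\le1$, because $g^\theta/K\le q^\theta\le Kg^\theta$. The heat equation is solvable in $W_p(\infty)$, so the method of continuity gives solvability for $L_q$. Extending $f$ by zero and restricting the solution to $Q_T$ gives existence and (3.3). Uniqueness follows from Proposition 2.2.

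Finally, let $p_-<p<2$, so that $2<p'<p_+$. In (3.2) we may then prescribe $L_{\check q}v\in L^{p'}(Q_T)$ arbitrarily, with $\|v_{xx}\|_{L^{p'}}\le C\|L_{\check q}v\|_{L^{p'}}$. This proves (3.3) for all $w\in W_p(T)$ with $w(0)=0$, and hence uniqueness. Existence follows by approximating $f$ with functions in $L^2(Q_T)$. $\square$

**Remark 3.3.** For a given coefficient $q$, one may take $g(x)$ to be the geometric mean of the essential infimum and supremum of $q(\cdot,x)$. The range of exponents in Theorem 3.2 then depends only on the oscillation of $q$ in time.

**3.2. The maximum principle.** The classical estimate [15] has the $L^2$ norm on its right side. The next theorem lowers the exponent.

**Theorem 3.4.** *Let $\bar q=g(x)$, $T<\infty$ and $\max\{3/2,p_-\}<p<\infty$. There is a constant $C$ such that*
$$\sup_{Q_T}w\le C\,\|(L_qw)_+\|_{L^p(Q_T)} \tag{3.4}$$
*for all $q\in\mathcal Q_{\rm ad}$ and all $w\in W_2(T)$ with $w(0)=0$. If $u_0''=\delta_y$ for some $y\in\Omega$, then also $\|u[q]_{xx}\|_{L^{p'}(Q_T)}\le C$ for all $q\in\mathcal Q_{\rm ad}$.*

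*Proof.* By Hölder's inequality we may assume $p\le2$. Let $u=u[\check q]$ with $u_0''=\delta_y$. Applying (2.1) to $w$ and $\check u$ gives
$$w(T,y)=\int_{Q_T}(L_qw)\,\check u_{xx}\,dx\,dt. \tag{3.5}$$
The kernel $\check u_{xx}$ is nonnegative. The same representation holds with any earlier time in place of $T$.

It follows that $w\le\tilde w$, where $\tilde w\in W_2(T)$ solves $L_q\tilde w=(L_qw)_+$ with $\tilde w(0)=0$. For $p>3/2$, the space $W_p(T)$ embeds into $C(\bar Q_T)$ [18, Chapter II, Lemma 3.3]. Thus (3.4) follows from Theorem 3.2 applied to $\tilde w$.

The bound on the density follows from (3.4) and (3.5) by duality, with $q$ and $\check q$ exchanged. $\square$

## 4. Extremal examples

In this section we show that the preceding results are optimal. We assume throughout that $\bar q$ is smooth. Section 4.1 constructs oscillating perturbations of $U$, and Section 4.2 applies them.

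**4.1. Staircase laminates.** For a function $v$ on $Q$ put
$$Dv=\big(v_t/U_t,\ v_{xx}/U_{xx}\big),$$
so that $DU=(1,1)$. Consider the open convex cone
$$\mathcal C=\{(X,Y):\ Y>0,\ Y/K<X<KY\}.$$
Suppose that $u=U+\phi$ with $\phi\in C_c^\infty(Q)$, and that $Du=(X,Y)$ takes its values in $\mathcal C$. Then
$$q=\bar q\,X/Y\in\mathcal Q_{\rm ad},\qquad u=u[q],\qquad d\mu_q=XY\,d\bar\mu. \tag{4.1}$$

**Definition 4.1.** *A splitting replaces an atom of a measure on $\mathbb R^2$ by two atoms on a horizontal or vertical line, with the same total mass and barycenter. A laminate with barycenter $P$ is a measure obtained from $\delta_P$ by finitely many splittings.*

**Lemma 4.2.** *Let $\sum_i\theta_i\delta_{P_i}$ be a laminate with barycenter $P$. Let $G\subset Q$ be open and nonempty, and let $0<\varepsilon<1$. There are $\phi\in C_c^\infty(G)$ and disjoint open sets $G_i\subset G$ such that*

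a) *$P+D\phi$ is everywhere within distance $\varepsilon$ of the convex hull of the $P_i$;*

b) *$|P+D\phi-P_i|<\varepsilon$ on $G_i$, and $\bar\mu(G_i)\ge(1-\varepsilon)\,\theta_i\,\bar\mu(G)$.*

*Proof.* Consider first a single splitting. Write $P_i=P+\alpha_ie$ for $i=1,2$, where $e=(1,0)$ or $e=(0,1)$.

By mollifying a step function we obtain a smooth $1$-periodic function $h$ with mean zero and values between $\alpha_1$ and $\alpha_2$. We can arrange that $h=\alpha_i$ on an open interval $I_i$ of length greater than $(1-\varepsilon)\theta_i$. Choose periodic functions $h_1,h_2$ with $h_1'=h_2''=h$.

Let $\eta\in C_c^\infty(G)$ satisfy $0\le\eta\le1$, with $\eta=1$ on an open set $G_0$ whose $\bar\mu$-measure is close to that of $G$. According to the direction $e$, put
$$\phi=n^{-1}\eta\,U_t\,h_1(nt)\qquad\text{or}\qquad\phi=n^{-2}\eta\,U_{xx}\,h_2(nx).$$
Then $D\phi=\eta\,h(nt)\,e+O(1/n)$ or $D\phi=\eta\,h(nx)\,e+O(1/n)$, uniformly in $Q$.

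Let $G_i$ be the part of $G_0$ where $nt$, respectively $nx$, lies in $I_i+\mathbb Z$. As $n\to\infty$, we have $\bar\mu(G_i)\to|I_i|\,\bar\mu(G_0)$. This proves the lemma for one splitting.

The general case follows by induction. Each further splitting is performed inside the open set attached to the atom being split, and all tolerances are chosen sufficiently small. $\square$

For $z>0$ put $\gamma=p_+$ if $z\ge1$, and $\gamma=-2/(K-1)$ if $z<1$.

**Lemma 4.3.** *For all $z>0$ and $\delta>0$ there is a laminate $\nu$ supported in $\mathcal C$, with barycenter $(1,1)$, that has an atom of mass at least $(1-\delta)z^{-\gamma}$ at $(z,z)$. It can be chosen so that*
$$\int Y^\gamma\,d\nu\ge c\,|\log z|,$$
*where $c>0$ depends only on $K$.*

*Proof.* We may assume $z\ne1$. Let $\ell=1/K$ if $z>1$ and $\ell=K$ if $z<1$, so that $\gamma=2/(1-\ell)$. Let $r=z^{1/N}$ with $N$ large.

For $y=1,r,\dots,r^{N-1}$ in turn, split $(y,y)$ into $(\ell y,y)$ and $(ry,y)$. Then split $(ry,y)$ into $(ry,\ell ry)$ and $(ry,ry)$. The fraction of mass passing from $(y,y)$ to $(ry,ry)$ is
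$$\beta=\frac{1-\ell}{r-\ell}\cdot\frac{1-\ell r}{r(1-\ell)}=r^{-\gamma}\big(1+O(N^{-2})\big).$$
Hence the mass at $(z,z)$ is $\beta^N\to z^{-\gamma}$.

The two atoms left behind at $y=r^j$ have total mass $\beta^j(1-\beta)$, and they satisfy $Y^\gamma\ge K^{-|\gamma|}r^{j\gamma}$. Therefore
$$\int Y^\gamma d\nu\ge K^{-|\gamma|}(1-\beta)\sum_{j=0}^{N-1}(\beta r^\gamma)^j\ \longrightarrow\ K^{-|\gamma|}\,|\gamma\log z|\qquad(N\to\infty).$$
Fix $N$ large and then move $\ell$ slightly towards $1$. All atoms now lie in $\mathcal C$, and by continuity the two asserted bounds hold. $\square$

**4.2. Optimality of the estimates.** We can now match each bound of Sections 2 and 3 with an example.

**Theorem 4.4.** *Let $\bar q$ be smooth and $T<\infty$.*

a) *Consider all $q\in\mathcal Q_{\rm ad}$ and all Borel sets $B$ with $\bar\mu(B)=s$. For $0<s\le1/(K+1)$, the supremum of $\mu_q(B)$ equals the upper bound in (2.7). For $0<s\le K/(K+1)$, the infimum equals the lower bound.*

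b) *For each of the two inequalities in (2.10) there is a sequence of pairs in $\mathcal Q_{\rm ad}$, with $0<d(q_1,q_2)\to0$, along which its two sides are comparable.*

c) *There is $q\in\mathcal Q_{\rm ad}$ such that, for $u=u[q]$, neither $u_{xx}^{2K/(K-1)}$ nor $u_{xx}^{-2/(K-1)}$ is locally integrable in $Q_T$.*

d) *Let, in addition, $\bar q=g(x)$ and $1<p<\infty$. If $p\notin(p_-,p_+)$, there is $q\in\mathcal Q_{\rm ad}$ for which (3.3) fails for every $C$. If $p\le\max\{3/2,p_-\}$, the same is true of (3.4). If $u_0''=\delta_y$, then $u[q]_{xx}\notin L^3(Q_T)$ for every $q\in\mathcal Q_{\rm ad}$.*

By passing to complements, part a) determines the supremum and the infimum for every $s\in(0,1)$.

*Proof.* a) Take the laminate of Lemma 4.3 and let $1<L<K$. Split its atom at $(z,z)$ into $(Lz,z)$ and $(z/L,z)$. The relative weights are $1/(L+1)$ and $L/(L+1)$. Apply Lemma 4.2 with $G=Q$ and use (4.1). We let $L\to K$ and $\delta\to0$, with $\varepsilon$ sufficiently small at each stage.

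For the upper bound, choose $z\ge1$ with $z^{-p_+}=(K+1)s$. The first of the two new atoms gives sets of $\bar\mu$-measure at least $s-o(1)$ on which $XY=Kz^2+o(1)$. We obtain a set $B$ with $\bar\mu(B)=s$ by passing to a subset or by adding a set of $\bar\mu$-measure $o(1)$. By Theorem 2.5, an added set has $\mu_q$-measure $o(1)$. Hence
$$\mu_q(B)\to Kz^2s=\frac K{K+1}\big((K+1)s\big)^{1/K}.$$

For the lower bound, choose $z\le1$ with $z^{2/(K-1)}=(K+1)s/K$, and use the second atom. In the same way,
$$\mu_q(B)\to\frac{z^2s}K=\frac1{K+1}\Big(\frac{(K+1)s}K\Big)^K.$$

b) From now on, fix a nonempty open set $G$ with compact closure in $Q_T$. Lemmas 4.2 and 4.3 give $u_1=U+\phi$ with $Du_1\in\mathcal C$, and an open set $G'\subset G$ on which $|Du_1-(z,z)|<\varepsilon$. After shrinking $G'$, we have $\bar\mu(G')=\frac12z^{-\gamma}\bar\mu(G)$.

Let $\kappa=\frac12(1-1/K)$. The points $((1\pm\kappa)z,z)$ lie in $\mathcal C$. Apply Lemma 4.2 on $G'$ to the splitting of $(z,z)$ into these two points. Call the resulting function $\psi$, and put $u_2=u_1+\psi$. If $\varepsilon$ is small enough, depending on $z$, then (4.1) gives $u_i=u[q_i]$ with $q_i\in\mathcal Q_{\rm ad}$.

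Outside $G'$ we have $q_1=q_2$ and $\psi=0$. On $G'$ we have $|D\psi|\le z$. On a subset of $G'$ carrying at least half of its $\bar\mu$-measure, we have $|D\psi|\ge\kappa z/2$ and $|q_1-q_2|\ge\kappa\bar q/2$. Consequently, with constants independent of $z$,
$$d(q_1,q_2)^2\asymp z^{-\gamma},\qquad\|u_1-u_2\|_{W_2(T)}^2\asymp z^{2-\gamma}.$$
The ratio $(\gamma-2)/\gamma$ equals $1/K$ for $z>1$ and $K$ for $z<1$. Letting $z\to\infty$ and $z\to0$ proves b).

c) Choose disjoint nonempty open sets $G_j\subset G$. Choose numbers $z_j$, alternately larger and smaller than $1$, with $|\log z_j|\,\bar\mu(G_j)\ge1$, and let $\gamma_j$ be the corresponding exponents. Lemmas 4.2 and 4.3 give $\phi_j\in C_c^\infty(G_j)$ with $(X_j,Y_j)=D(U+\phi_j)\in\mathcal C$ and
$$\int_{G_j}Y_j^{\gamma_j}\,d\bar\mu\ge\frac c2\,|\log z_j|\,\bar\mu(G_j). \tag{4.2}$$

The measure $X_jY_j\,d\bar\mu$ is a probability measure that agrees with $\bar\mu$ outside $G_j$. Hence $\int_{G_j}X_jY_j\,d\bar\mu=\bar\mu(G_j)$. Since $X_j^2+Y_j^2\le2KX_jY_j$, it follows that $\|\phi_j\|^2_{W_2(\infty)}\le C\bar\mu(G_j)$.

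The supports are disjoint, so $u=U+\sum_j\phi_j$ converges in $W_2(\infty)$. Moreover, $u=u[q]$ with $q=u_t/u_{xx}\in\mathcal Q_{\rm ad}$. The function $U_{xx}$ lies between positive constants on $G$. Summing (4.2) over even and odd $j$ separately therefore proves c).

d) Let $q$ and $\phi_j$ be as in c), and restrict to the subsequence with $z_j\to\infty$. We have
$$L_q\phi_j=(q-\bar q)\,U_{xx}\,1_{G_j},\qquad\text{so that}\qquad\|L_q\phi_j\|_{L^p}\le C|G_j|^{1/p}.$$
For $p\ge p_+$, Hölder's inequality and (4.2) give
$$\|(\phi_j)_{xx}\|_{L^p}\ge|G_j|^{1/p}\big(C^{-1}(\log z_j)^{1/p_+}-C\big).$$
Thus (3.3) fails for $p\ge p_+$.

Suppose that (3.3) held for $\check q$ and some $p\le p_-$. Use (3.2) with $w=\phi_j$ and with $L_{\check q}v$ ranging over $L^2(Q_T)$. This would give $\|(\phi_j)_{xx}\|_{L^{p'}}\le C\|L_q\phi_j\|_{L^{p'}}$. Since $p'\ge p_+$, this is impossible.

Next, carry out c) with $u_0''=\delta_y$. If (3.4) held for $\check q$ and some $p\le p_-$, then (3.5) would give $u[q]_{xx}\in L^{p_+}(Q_T)$. This contradicts c).

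It remains to treat $p\le3/2$. Let $\zeta$ be smooth, supported in $[-1,1]^2$, and equal to $1$ on $[-\frac12,\frac12]^2$. For a fixed large $k_0$ put
$$w_N(t,x)=\sum_{k=k_0+1}^{k_0+N}\zeta\big(4^k(t-T),\,2^k(x-y)\big).$$
Then $w_N(0)=0$ and $w_N(T,y)=N$. The derivatives of the summands have essentially disjoint supports, so $\|w_N\|_{W_{3/2}(T)}\le CN^{2/3}$. Hence (3.4) fails for every coefficient when $p\le3/2$. By (3.5), the same functions show that $u[q]_{xx}\notin L^3(Q_T)$ for every $q\in\mathcal Q_{\rm ad}$. $\square$

**Remark 4.5.** The function $\phi$ in Lemma 4.2 can be made uniformly small, together with $\phi_x$, while the coefficient changes by a fixed amount on a set of fixed measure. Hence the strong norm in (2.10) cannot be replaced by the uniform distance between the price surfaces. Stability with respect to such weaker norms requires information beyond the box, as supplied by the penalty terms in [7, 10, 11].
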